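# A Short Proof of Corrected Regret Bounds for Optimistic Thompson Sampling in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short regret analysis for both O-TS-MDP and O-TS-MDP⁺, the algorithms of Hu et al. [2023] for Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. It uses no anti-concentration, no Bernstein inequality and no concentration for data-dependent value functions. The published bounds need a correction: with $T$ the number of episodes, we show that both are false by a factor $\sqrt H$. We prove the published rates with $T$ replaced by the number of rounds $N=HT$, up to additive terms. If unvisited state-action pairs get the same noise scale as pairs visited once, the expected regrets are $\widetilde O(\sqrt{AS^2H^4N}+AS^{5/2}H^{7/2})$ and $\widetilde O(\sqrt{ASH^3N}+AS^2H^3)$. For the same choice of scale, O-TS-MDP without its variance inflation attains the second bound, and also the published rate $\widetilde O(\sqrt{AS^2H^4T})$ with no additive term.

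## 1 INTRODUCTION

An agent in an unknown episodic MDP must try poorly understood actions while collecting reward. Algorithms based on upper confidence bounds, such as UCBVI [Azar et al., 2017], do this by adding a deterministic bonus to their estimates. The sharpest of them attain the minimax rate $\sqrt{ASH^3T}$ over $T$ episodes, up to an additive term [Zamir et al., 2026].

Randomized algorithms add Gaussian noise instead [Russo, 2019, Agrawal et al., 2021, Xiong et al., 2022]. Their analyses show that the sampled value is optimistic with constant probability, and then account for the episodes in which it is not. Agrawal et al. and Xiong et al. also truncate the value functions to control the propagation of errors.

Hu et al. [2023] clip the noise from below, following the bandit algorithm of Chapelle and Li [2011] and May et al. [2012], and leave the values untruncated. Their Theorem 1 states regret $\widetilde O(\sqrt{AS^2H^4T})$ for O-TS-MDP, and their Theorem 5 states $\widetilde O(\sqrt{ASH^3T})$ for O-TS-MDP⁺.[^1] Each theorem has its own decomposition and three lemmas. The first uses constant-probability optimism, and both use a concentration event for the value function of the data-dependent policy being played.

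These two statements cannot be proved as printed. Both proofs bound the total noise scale along the played trajectories by $\widetilde O(\sqrt{ASH^3T})$. That estimate is valid when $T$ counts rounds, as it does in Agrawal et al. [2021] and Xiong et al. [2022], but Hu et al. let $T$ count episodes.

This paper makes three contributions.

**(1)** We prove both published rates, with rounds in place of episodes, by a single argument (Theorem 1 and Corollary 2). We assume that the unspecified noise scale $\sigma_0$ of unvisited pairs is at least the scale after one visit. Our bounds have an additive term, proportional to $\sigma_0$ and polylogarithmic in $T$, which the published statements do not have.

**(2)** We show that the inflation factor $\sqrt{SH}$ in O-TS-MDP is unnecessary. Without it, the algorithm satisfies the same bound as O-TS-MDP⁺. If $\sigma_0=\widetilde O(H)$, it also satisfies the bound printed in Theorem 1 of Hu et al., with $T$ counting episodes and no additive term.

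**(3)** We show that the extra $\sqrt H$ is necessary for both algorithms (Theorem 6). We also show that a bound valid for every large $\sigma_0$ cannot consist of the leading term alone (Theorem 7).

The proof has two ideas. First, clipped noise has a positive mean, so the sampled model is optimistic in expectation, which is enough for expected regret. The closest earlier use of this idea is by Kitamura et al. [2026], for linear bandits with absolute Gaussian perturbations. Second, we bound the regret inside the empirical MDP, and then move to the true MDP at the cost of a factor two and a $\chi^2$ term.

The inequality for this second step is a relative of the Hellinger change of measure of Foster et al. [2021]. Its proof telescopes squared values, a device from the variance analysis of Azar et al. [2017] that Goo and Hong [2026] also apply to posterior sampling. Applying concentration to the fixed optimal value function is due to Azar et al. as well, and rewriting rewards in terms of gaps is potential-based shaping [Ng et al., 1999].

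[^1]: The notation $\widetilde O$ suppresses factors polynomial in $\log(ASHT)$.

## 2 LEARNING PROBLEM

Write $x=(s,a,t)$ for a state, an action and a round $t\in[H]$. A visit to the triple $x$ gives a reward in $[0,1]$ with mean $\mu_x$, and a next state with law $P_x$. Each of $T\ge2$ episodes starts from a distribution $p_0$. For a function $f$ on states, $P_xf$ denotes $\sum_{s'}P_x(s')f(s')$.

For a deterministic policy $\pi$ and a function $g$ on triples, let
$$J^\pi(g)=\mathbb E^\pi\sum_{t=1}^H g_{x_t}$$
be the expected total of $g$ along one episode. Let $\pi_*$ be the optimal policy given by backward induction, $V^*_t$ its value functions, $V^*_{H+1}=0$, and $v_*=J^{\pi_*}(\mu)$. The gap of $x=(s,a,t)$ is
$$\Delta_x=V_t^*(s)-\mu_x-P_xV^*_{t+1}\in[0,H].$$
It vanishes when $a=\pi_*(s,t)$. Telescoping gives $J^\pi(\Delta)=v_*-J^\pi(\mu)$. Hence the expected regret of playing $\pi_k$ in episode $k$ is
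$$\mathcal R(T)=\sum_{k=1}^T\mathbb E\,J^{\pi_k}(\Delta),\qquad\text{where } 0\le J^{\pi_k}(\Delta)\le H. \tag{1}$$
We write $\mathbb E_k$ for expectation given the history before episode $k$, and $\Phi$ for the standard normal distribution function.

## 3 O-TS-MDP AND O-TS-MDP⁺

Fix an episode $k$; we omit this index when it is clear. Let $n_x$ be the number of earlier visits to $x$. Let $\widehat\mu_x$ and $\widehat P_x$ be the empirical mean reward and transition law, both set to zero if $n_x=0$. Put $\delta=1/(ASH^2T^2)$ and $L=\log(H/\delta)$, and define
$$\sigma_x=\begin{cases}5HL/\sqrt{n_x},&n_x\ge1,\\ \sigma_0,&n_x=0.\end{cases}$$
Hu et al. require only that $\sigma_0$ be large. We take this to mean $\sigma_0\ge5HL$, so that $\sigma_x\le\sigma_0$ always. They also write $\log(T/\delta)$ for $L$ in one place. This makes no difference, since the upper bound uses only $L\ge\log(1/\delta)>1$.

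Define $\widehat J^\pi$ as $J^\pi$, but with $\widehat P$ in place of $P$; a trajectory stops after a triple with $\widehat P_x=0$. Thus $\widehat J^\pi(g)=\sum_x w_x^\pi g_x$, where $w_x^\pi\in[0,1]$ is the probability of reaching $x$ in the empirical model.

Both algorithms are instances of the following scheme.

> **Algorithm** (parameters $c\ge1$ and $z\in[0,2]$). In each episode $k$:
>
> 1. Draw independent $Z_x\sim\mathcal N(0,1)$ and set $b_x=c\,\sigma_x\max\{Z_x,z\}$.
> 2. By backward induction, find a policy $\pi_k$ maximizing $\widehat J^\pi(\widehat\mu+b)$.
> 3. Play $\pi_k$ and update the estimates.

O-TS-MDP is the case $(c,z)=(\sqrt{SH},0)$, and O-TS-MDP⁺ is the case $(c,z)=(1,2)$.

### 3.1 REGRET BOUNDS

**Theorem 1.** *For $c\ge1$, $z\in[0,2]$, $\sigma_0\ge5HL$ and $T\ge2$,*
$$\mathcal R(T)\le cL^{3/2}\left(120\sqrt{ASH^4T}+41\,\sigma_0AS^2H^2\right).$$

**Corollary 2.** *Suppose also that $\sigma_0=\widetilde O(H)$, for example $\sigma_0=5HL$, and let $N=HT$.*

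*(a) O-TS-MDP has regret $\widetilde O(\sqrt{AS^2H^4N}+AS^{5/2}H^{7/2})$.*

*(b) O-TS-MDP⁺ has regret $\widetilde O(\sqrt{ASH^3N}+AS^2H^3)$.*

*(c) O-TS-MDP without inflation, that is $(c,z)=(1,0)$, satisfies the bound in (b). Its regret is also $\widetilde O(\sqrt{AS^2H^4T})$ for every $T\ge2$.*

*The additive terms in (a) and (b) can be dropped when $T\ge AS^3H^2$. The one in (a) can be dropped for every $T\ge 2$ when $S\le H$.*

*Proof.* Substitute the values of $c$ into Theorem 1. The additive term is $\widetilde O(cAS^2H^3)$, which the leading term absorbs when $T\ge AS^3H^2$. Since $\mathcal R(T)\le HT$, it can also be replaced, up to logarithmic factors, by
$$\min\{HT,\,cAS^2H^3\}\le\sqrt{cAS^2H^4T}.$$
For $c=1$ this gives (c). For $c=\sqrt{SH}$ and $S\le H$, it is at most $\sqrt{AS^2H^4N}$. □

Additive terms of this size are customary. Zamir et al. [2026] have one of order $AS^2H^3$. With Hoeffding-type noise, Xiong et al. [2022] obtain the leading term in (b), in high probability, with additive term $AS^2H^4$.

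### 3.2 REGRET ANALYSIS

We measure the estimation error at $x=(s,a,t)$ by two numbers:
$$\varepsilon_x=\widehat\mu_x-\mu_x+(\widehat P_x-P_x)V^*_{t+1},\qquad 
\chi_x=\sum_{s':P_x(s')>0}\frac{(\widehat P_x(s')-P_x(s'))^2}{P_x(s')}.$$
Note that $\chi_x=1$ when $n_x=0$. The only event we need is
$$\mathcal E^k=\{|\varepsilon_x|\le\sigma_x/5\text{ for all }x\},$$
which is determined before episode $k$. The following three lemmas are proved in Appendix A. The first bounds the gaps that $\pi_k$ collects in the empirical model.

**Lemma 3** (Optimism in expectation). *On $\mathcal E^k$,*
$$\mathbb E_k\widehat J^{\pi_k}(\Delta)\le3c\sqrt L\;\mathbb E_k\widehat J^{\pi_k}(\sigma)+c\sigma_0/T.$$

The second compares the two models. It holds for all policies and all $g$ at once, so both may depend on the data.

**Lemma 4** (Change of measure). *For every policy $\pi$ and every $g$ with values in $[0,M]$, where $M>0$,*
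$$J^\pi(g)\le2\widehat J^\pi(g)+2HM\,J^\pi(\chi),\qquad \widehat J^\pi(g)\le2J^\pi(g)+2HM\,J^\pi(\chi).$$

The third is the usual count over visits.

**Lemma 5** (Counting). *For each $k$, the event $\mathcal E^k$ fails with probability at most $1/(HT)$. Moreover,*
$$\sum_{k=1}^T\mathbb E\,J^{\pi_k}(\sigma^k)\le10L\sqrt{ASH^4T}+\sigma_0ASH,\qquad \sum_{k=1}^T\mathbb E\,J^{\pi_k}(\chi^k)\le2LAS^2H.$$

*Proof of Theorem 1.* Write $J=J^{\pi_k}$ and $\widehat J=\widehat J^{\pi_k}$. On $\mathcal E^k$,
$$\begin{aligned}
\mathbb E_kJ(\Delta)
&\le\mathbb E_k\big[2\widehat J(\Delta)+2H^2J(\chi)\big]&&\text{(Lemma 4, }M=H)\\
&\le\mathbb E_k\big[6c\sqrt L\,\widehat J(\sigma)+2H^2J(\chi)\big]+2c\sigma_0/T&&\text{(Lemma 3)}\\
&\le c\sqrt L\;\mathbb E_k\big[12J(\sigma)+13H\sigma_0J(\chi)\big]+2c\sigma_0/T&&\text{(Lemma 4, }M=\sigma_0),
\end{aligned}$$
where the last line also uses $2H\le\sigma_0$. By (1) and Lemma 5, the episodes in which $\mathcal E^k$ fails contribute at most $1$ in total. Summing over $k$ and applying Lemma 5 gives
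$$\mathcal R(T)\le1+2c\sigma_0+12c\sqrt L\left(10L\sqrt{ASH^4T}+\sigma_0ASH\right)+26cL^{3/2}\sigma_0AS^2H^2,$$
which is at most the stated bound. □

## 4 LOWER BOUNDS

This section explains the differences between Theorem 1 and the published statements. It is not used in the upper bound. Both results hold for all $c\ge1$ and $z\in[0,2]$.

### 4.1 DEPENDENCE ON THE HORIZON

**Theorem 6.** *Let $S=1$, $A=2$, and let $T\ge(5cHL)^2$ be even. For every $\sigma_0$, some MDP has $\mathcal R(T)\ge p\,cH^2L\sqrt T$, where $p=\Phi(-3)/2$.*

Take $T=2H^m$ with $m\ge4$ fixed, and let $H$ grow. The regret is then $\Omega(\sqrt{H^5T})$ for O-TS-MDP and $\Omega(\sqrt{H^4T})$ for O-TS-MDP⁺, while $\log(ASHT)=O(\log H)$. This refutes Theorems 1 and 5 of Hu et al. as printed. Since $m$ is arbitrary, adding a polynomial in $A,S,H$ does not repair them.

*Proof.* Let $\beta=5cHL$ and $\gamma=\beta/\sqrt T\le1$. For each round, label one action *good* and the other *bad*, uniformly at random and once for all episodes. They pay $\gamma$ and $0$, respectively.

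Fix a round, and let $Y$ be the total number of bad plays in it. The first episode is played independently of the labels, so with probability $1/2$ it uses the bad action. In that case $n_{\rm bad}\ge1$ from then on.

Suppose $1\le n_{\rm bad}\le n_{\rm good}$. Then the two actions have the same empirical transition law. With conditional probability $p$ we have $Z_{\rm bad}>3$ and $Z_{\rm good}\le0$, and then
$$b_{\rm bad}-b_{\rm good}>\frac{3\beta}{\sqrt{n_{\rm bad}}}-\frac{2\beta}{\sqrt{n_{\rm good}}}\ge\gamma,$$
so the bad action is played.

In an episode $k>T/2$, the inequality $n_{\rm bad}>n_{\rm good}$ forces $Y>T/4$. By Markov's inequality, this has probability at most $4\,\mathbb EY/T$. Summing over these episodes,
$$\mathbb EY\ge\frac T2\,p\left(\frac12-\frac{4\,\mathbb EY}T\right),\qquad\text{so}\qquad\mathbb EY\ge\frac{pT}{4+8p}\ge\frac{pT}5.$$
The regret averaged over labels is therefore at least $H\gamma pT/5=p\,cH^2L\sqrt T$. Some labeling attains at least this average. □

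### 4.2 DEPENDENCE ON THE INITIAL SCALE

**Theorem 7.** *Let $S=H=2$, let $A\ge4$ be even, and let $T=A^2/4$. Some MDP has*
$$\liminf_{\sigma_0\to\infty}\mathcal R(T)\ge\Phi(-1)\,T/4-A-1.$$

For large $A$ this is linear in $T$, whereas the leading term of Theorem 1 is $\widetilde O(T^{3/4})$ for both algorithms. So that term alone cannot bound the regret for all large $\sigma_0$.

*Proof.* Start in state 1. In round 1, action 1 pays $1$ and stays in state 1. Every other action pays $0$ and moves to state 2 with probability $1/A$. Round 2 pays nothing.

Call an episode *idle* if it starts with action 1 and visits no new triple. At most $A+1$ episodes start with action 1 and do visit a new triple. Hence $\mathcal R(T)$ is at least the expected number of non-idle episodes minus $A+1$.

Draw in advance the outcome of the first play of each of the actions $2,\dots,A$ in round 1. With probability $1-(1-1/A)^{A-1}\ge1/2$, one of these outcomes is state 2. By Markov's inequality, with probability at least $3/4$, state 2 is visited fewer than $A$ times in all.

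When both events hold, there is before every episode an unvisited triple $x$ with $w_x^\pi\ge1/T$ for some $\pi$. Indeed, either some first-round action is untried, or state 2 has been seen and has an untried action.

So before each episode such a triple exists with probability at least $1/4$. With conditional probability $\Phi(-1)$ its noise satisfies $Z_x\ge1$, and then $\widehat J^{\pi_k}(\widehat\mu+b)\ge\sigma_0/T$. In an idle episode, however,
$$\widehat J^{\pi_k}(\widehat\mu+b)\le1+10cHL\,\big(2+\max_y|Z_y|\big).$$
The probability that the right side reaches $\sigma_0/T$ tends to zero as $\sigma_0\to\infty$. Thus each episode is non-idle with probability at least $\Phi(-1)/4-o(1)$. □

## 5 CONCLUSION AND FUTURE WORK

Optimism in expectation and one change of measure suffice to analyze both algorithms. The resulting leading terms have the correct dependence on $H$, and neither algorithm is minimax optimal in $H$.

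We have not settled whether the additive terms in Corollary 2(a) and (b) can be dropped for all $S$ and $T$ when $\sigma_0=\widetilde O(H)$, since Theorem 7 concerns much larger scales. A second question is whether the same argument reaches the minimax rate when the noise is scaled by empirical variances.

## A PROOFS OF THE LEMMAS

*Proof of Lemma 3.* By the definitions of $\varepsilon$ and $\Delta$,
$$\widehat\mu_x=\varepsilon_x-\Delta_x+\big[V_t^*(s)-\widehat P_xV_{t+1}^*\big].$$
Under $\widehat J^\pi$ the bracket telescopes to $v_*$, for every $\pi$. So $\pi_k$ maximizes $\widehat J^\pi(b+\varepsilon-\Delta)$. Comparing it with $\pi_*$, which collects no gaps, gives
$$\widehat J^{\pi_k}(\Delta)\le\widehat J^{\pi_k}(b+\varepsilon)-\widehat J^{\pi_*}(b+\varepsilon).$$
The weights $w^{\pi_*}$ do not depend on the current noise, and on $\mathcal E^k$ we have $\mathbb E_kb_x\ge\sigma_x/\sqrt{2\pi}\ge|\varepsilon_x|$. Therefore $\mathbb E_k\widehat J^{\pi_*}(b+\varepsilon)\ge0$, and this term can be dropped in expectation.

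For the other term, let $u=2\sqrt L\ge z$. On $\mathcal E^k$,
$$b_x+\varepsilon_x\le3c\sqrt L\,\sigma_x+c\sigma_0(Z_x-u)^+.$$
Since $w_x^{\pi_k}\le1$ and $\mathbb E(Z_x-u)^+\le e^{-u^2/2}\le\delta^2$, the last summand contributes at most $c\sigma_0ASH\delta^2\le c\sigma_0/T$. □

*Proof of Lemma 4.* Let $B=HM$, and let $f_t\in[0,B]$ be the empirical value of $g$ under $\pi$. Thus $f_{H+1}=0$ and $f_t(s)=g_x+m_x$, where $x=(s,\pi(s,t),t)$ and $m_x=\widehat P_xf_{t+1}$. For $\theta\in\{-B,2B\}$ we claim that
$$(m_x-\theta)^2\le P_x\big[(f_{t+1}-\theta)^2\big]+4B^2\chi_x. \tag{2}$$
If $n_x=0$, this holds because $m_x=0$ and $\chi_x=1$. Otherwise $\widehat P_x$ is a probability vector supported within the support of $P_x$. Cauchy–Schwarz then bounds the left side by $(1+\chi_x)P_x[(f_{t+1}-\theta)^2]$, and (2) follows from $|f_{t+1}-\theta|\le2B$.

Next,
$$(f_t(s)-\theta)^2=(m_x-\theta)^2+g_x\,\big(f_t(s)+m_x-2\theta\big).$$
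The factor multiplying $g_x$ is at most $4B$ for $\theta=-B$, and at most $-2B$ for $\theta=2B$. Insert (2), take expectations along the true trajectory of $\pi$, and sum over $t$. The squares telescope to
$$\mathbb E\,(f_1(s_1)-\theta)^2-\theta^2\ \ge\ -2\theta\,\widehat J^\pi(g).$$
The two choices of $\theta$ therefore give
$$2B\widehat J^\pi(g)\le4BJ^\pi(g)+4B^2J^\pi(\chi),\qquad -4B\widehat J^\pi(g)\le-2BJ^\pi(g)+4B^2J^\pi(\chi).$$
Dividing by $2B$ gives both inequalities. □

*Proof of Lemma 5.* For each triple, draw in advance an i.i.d. sequence of (reward, next state) pairs, and let its $j$th visit reveal the $j$th pair. Write $\varepsilon_{x,n}$ and $\chi_{x,n}$ for the errors computed from the first $n$ pairs.

We have $|\varepsilon_{x,0}|\le H\le\sigma_0/5$. For $n\ge1$, the error $\varepsilon_{x,n}$ is the centered average of $n$ i.i.d. variables in $[0,H]$. Hoeffding's inequality gives
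$$\mathbb P\big(|\varepsilon_{x,n}|>HL/\sqrt n\big)\le2e^{-2L^2}\le2\delta^2.$$
By a union bound over $x$ and $n\le T$, the failure probability is at most $2ASHT\delta^2\le1/(HT)$.

If $g^k$ is determined before episode $k$, then $\mathbb E\,J^{\pi_k}(g^k)=\mathbb E\sum_tg^k_{x_t^k}$, where $x^k_t$ is the triple actually visited. Each triple is visited at most once at each value $n=0,\dots,T-1$ of its count. The final counts $N_x$ sum to $HT$, so Cauchy–Schwarz gives
$$\sum_{k,t}\sigma^k_{x_t^k}\le\sum_x\big(\sigma_0+10HL\sqrt{N_x}\big)\le\sigma_0ASH+10L\sqrt{ASH^4T}.$$

Finally, $\chi_{x,0}=1$. For $n\ge1$, the binomial variance formula gives $\mathbb E\chi_{x,n}\le(S-1)/n$. Hence
$$\mathbb E\sum_{k,t}\chi^k_{x_t^k}\le\sum_x\sum_{n=0}^{T-1}\mathbb E\chi_{x,n}\le AS^2H(1+\log T)\le2LAS^2H.\qquad\square$$
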